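# A One-Third Threshold for Partially Kantian Agents in Two-Player Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *homo moralis* agent of degree $\kappa$ puts weight $1-\kappa$ on its own payoff and weight $\kappa$ on the payoff it would get if its opponent copied it. We study the mixed equilibria of two such agents in finite symmetric games and find a threshold at $1/3$. For a common degree in $(1/3,1)$, the equilibrium set is a finite union of convex sets, and in almost every game all equilibria are symmetric. For a common rational degree in $(0,1/3]$, or two different rational degrees in $[0,1)$, the equilibrium set can reproduce any subset of a simplex defined by rational quadratic inequalities. In these cases, deciding whether an equilibrium exists is complete for $\exists\mathbb R^{\mathrm{NP}}$, the existential theory of the reals with an NP oracle. Above the threshold the problem remains $\Sigma_2^p$-hard, but it lies in $\Sigma_2^p$ with an oracle for convex quadratic feasibility.

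## 1 Introduction

Game theory offers two simple accounts of how an agent evaluates a strategy. A Nashian agent holds the behavior of the others fixed. A Kantian agent asks what would happen if the others adopted the same strategy [16]. A standard compromise is the *homo moralis* of Alger and Weibull [1], who averages the two evaluations with a weight called the degree of morality.

Istrate [14] argues that a model of moral behavior meant for artificial agents should be computationally tractable, and proves that mixed Kantian optimization is NP-hard in symmetric two-player games. He also considers agents between the two extremes, discussing homo moralis and proposing agents of *bounded greed*. He does not put these intermediate agents to the tractability test.

One might expect them to be no harder to analyze than the extremes. At each extreme a two-player game has an equilibrium with rational probabilities, and an NP oracle suffices to find it. However, Bomze, Schachinger and Weibull [6] showed that symmetric equilibria of partly moral agents can fail to exist. To our knowledge, the complexity of deciding existence has not been studied.

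We consider three questions, always for symmetric two-player games.

1. *Kantian reasoning presupposes that everyone acts alike. How much morality makes agents actually do so?* Any common degree in $(1/3,1)$ suffices in almost every game (Theorem 1). The structure behind this fact fails at $1/3$ and below.

2. *What can the set of equilibria look like?* Above the threshold it is a finite union of products of convex sets, as for Nashian agents. At positive rational degrees up to the threshold it can reproduce an arbitrary bounded system of rational quadratic inequalities. The same holds for unequal rational degrees below $1$ (Theorem 2).

3. *How hard is it to tell whether an equilibrium exists?* In the cases of Theorem 2 the problem is complete for a class containing both $\exists\mathbb R$ and $\Sigma_2^p$ (Theorem 3). For every common rational degree in $(0,1)$ an approximate version is $\Sigma_2^p$-complete (Theorem 4). Above the threshold, the exact problem adds to this only a convex feasibility problem (Theorem 5).

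**Unless the polynomial hierarchy collapses, partial morality is harder than both pure selfishness and pure morality.**

Section 2 fixes the model, and Sections 3–5 answer the three questions in order. The Appendix contains the discussion of related work and all proofs.

## 2 Preliminaries

A *game* is an $m\times m$ matrix $A$, rational when it is the input of an algorithm. An agent playing action $i$ against action $j$ receives the material payoff $A_{ij}$. We write $\Delta(I)$ for the probability distributions supported on a finite set $I$, and $\Delta_m=\Delta(\{1,\dots,m\})$.

**Definition 1** ([1]). An agent of *degree* $\kappa\in[0,1]$ who plays $z\in\Delta_m$ against $y\in\Delta_m$ has utility
$$u(z,y)=(1-\kappa)\,z^TAy+\kappa\,z^TAz .$$
Let $V(y)=\max_z u(z,y)$. A profile $(x,y)$ is an *equilibrium* for degrees $(\kappa_1,\kappa_2)$ if each agent's strategy maximizes its utility against the other's. It is an *$\varepsilon$-equilibrium* if neither agent can gain more than $\varepsilon$, and *symmetric* if $x=y$.

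The gradient of $u(\cdot,y)$ at $z$ is $g(z,y)=(1-\kappa)Ay+\kappa(A+A^T)z$, and
$$u(z+d,y)=u(z,y)+d^Tg(z,y)+\kappa\,d^TAd. \tag{1}$$

We assume $\kappa_1\ge\kappa_2$. If both degrees are $0$, Nash's theorem gives an equilibrium. If $\kappa_1=1$, the first agent ignores the second, so an equilibrium again exists. The remaining pairs fall into two classes.

**Definition 2.** The *convex regime* consists of the pairs with $1/3<\kappa_1=\kappa_2<1$. The *algebraic regime* consists of those with $0<\kappa_1=\kappa_2\le1/3$ or $0\le\kappa_2<\kappa_1<1$.

For fixed rational degrees, MORAL EQUILIBRIUM asks whether a given game has an equilibrium. Reductions are polynomial-time and many-one. The class $\exists\mathbb R$ consists of the problems reducible to the real solvability of systems of integer polynomial equations [17].

**Definition 3.** A language $\mathcal L$ is in $\exists\mathbb R^{\mathrm{NP}}$ if there are $\mathcal L_1\in\exists\mathbb R$, $\mathcal L_2\in\mathrm{coNP}$ and a polynomial $p$ such that
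$$w\in\mathcal L\iff\exists a\in\{0,1\}^{p(|w|)}:\ (w,a)\in\mathcal L_1\cap\mathcal L_2 .$$

The notation refers to a verifier that guesses real numbers and queries an NP oracle on binary strings, with $a$ recording the queries and answers. The class contains $\exists\mathbb R$ and $\Sigma_2^p$.

## 3 When Do Moral Agents Act Alike?

The threshold is already visible in the Platonia Dilemma, a running example of [14].

**Example 1.** Two agents may submit their names, and a sole submitter wins $1$. An agent of degree $\kappa\in(0,1)$ who submits with probability $s$, against an opponent who submits with probability $t$, has utility $s-(1-\kappa)st-\kappa s^2$. Its best response is
$$s=\min\Big\{1,\ \frac{1-(1-\kappa)t}{2\kappa}\Big\}.$$
The only symmetric equilibrium is $s=t=1/(1+\kappa)$. The asymmetric profile $(1,\frac12)$ is an equilibrium exactly when $\kappa\le1/3$.

For a common degree $\kappa$, let $M=A+\kappa A^T$, so that $g(y,y)=My$. For a nonempty set $I$ of actions, define
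$$P_I=\{y\in\Delta(I):(My)_i\ge(My)_j\text{ for all }i\in I\text{ and all }j\},$$
$$C_I=\{y\in P_I:V(y)\le u(y,y)\}.$$

**Theorem 1.** *Let both agents have degree $\kappa\in(0,1)$.*

*(a) Each $C_I$ is compact and convex, and $(y,y)$ is an equilibrium if and only if $y$ lies in some $C_I$.*

*(b) If $\kappa>1/3$, the set of all equilibria is $\bigcup_I C_I\times C_I$. In particular, if $(x,y)$ is an equilibrium then so are $(x,x)$ and $(y,y)$.*

*(c) If $\kappa>1/3$, then for all $A$ outside a set of measure zero, every equilibrium is symmetric.*

Example 1 shows that (b) fails for every $\kappa\in(0,1/3]$.

The reason for the threshold is a conflict between two deviations. Different strategies can only be sustained if the game does not penalize differing, since otherwise one agent would copy the other. But if the game rewards differing, the Kantian term rewards mixing in a little of the opponent's strategy. This second effect has weight $2\kappa$, and the selfish incentive to stay apart has weight $1-\kappa$.

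## 4 Equilibrium Sets in the Algebraic Regime

A *quadratic set* is a subset of a simplex $\Delta_n$ defined by finitely many inequalities $p(\xi)\le0$, where each $p$ is a rational polynomial of degree at most two. Convexity is not required.

**Theorem 2.** *Fix rational degrees in the algebraic regime. Given a quadratic set $X$, one can construct in polynomial time a game and an injective rational affine map $\Phi$ such that:*

- *if $\kappa_1\ne\kappa_2$, the set of equilibria is $\Phi(X)$;*
- *if $\kappa_1=\kappa_2$, it is the disjoint union of $\Phi(X)$ and its mirror image under $(x,y)\mapsto(y,x)$.*

By introducing variables for monomials, every compact set defined by a system of weak rational polynomial inequalities is homeomorphic to a quadratic set.

**Example 2.** There is a game in which the equilibria of two agents of degree $1/3$ form exactly two disjoint ellipses. By Theorem 1, no game has this property in the convex regime.

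## 5 The Computational Cost of Partial Morality

### 5.1 The algebraic regime

**Theorem 3.** *For every fixed pair of rational degrees in the algebraic regime, MORAL EQUILIBRIUM is $\exists\mathbb R^{\mathrm{NP}}$-complete.*

### 5.2 Approximate equilibria

Allowing approximation removes the algebraic difficulty, but the combinatorial one remains.

**Theorem 4.** *For every common rational degree $\kappa\in(0,1)$ there is a constant $c$ for which the following promise problem is $\Sigma_2^p$-complete. Given a game with $m$ actions and payoffs in $[-1,1]$, decide whether it has a symmetric equilibrium or has no $m^{-c}$-equilibrium at all.*

### 5.3 Symmetric equilibria and the convex regime

Let CQF (convex quadratic feasibility) be the problem of deciding whether a quadratic set defined by *convex* polynomials is nonempty.

**Theorem 5.** *For every common rational degree $\kappa\in(0,1)$, deciding whether a symmetric equilibrium exists is $\Sigma_2^p$-hard, CQF-hard, and in $(\Sigma_2^p)^{\mathrm{CQF}}$. If $\kappa>1/3$, the same holds for MORAL EQUILIBRIUM.*

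**Corollary 1.** *For fixed rational degrees, MORAL EQUILIBRIUM lies in the polynomial hierarchy if and only if CQF does (in the convex regime), or if and only if all of $\exists\mathbb R$ does (in the algebraic regime).*

Removing the oracle from Theorem 5 would place the sum-of-square-roots problem in $\Sigma_2^p$. Indeed, for positive integers $n_i$ and $k$, we have $\sum_i\sqrt{n_i}\ge k$ exactly when some probability vector $y$ satisfies $k^2y_i^2\le n_i$ for all $i$.

## 6 Conclusions

Homo moralis interpolates between Nashian and Kantian utilities, but its equilibrium problem is more demanding than either. A common degree above one third restores convexity, though not tractability. This gives a computational argument for the bounded-greed agents of [14]. Once a pure Kantian action is fixed, their utilities define an ordinary finite game, which always has an equilibrium.

Two questions remain. We have not identified a class for which the exact problem is complete in the convex regime. We have also treated only two players. With more players the utilities are no longer quadratic, and the proofs of Theorem 1 and of our upper bounds do not apply.

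# Appendix

## 7 Related Work

The closest works are [14] and [6]. The NP-hardness proof of [14] uses the Motzkin–Straus program [15], on which our Lemma 2 is also based. Bomze, Schachinger and Weibull [6] give conditions for existence, and trace non-existence to a moral agent's reluctance to randomize. Lemma 3 uses their mechanism, in a rock–paper–scissors cycle, to delete prescribed equilibria. Recent work applies homo moralis to consumer behavior [12] and studies how to learn Kantian equilibria [3].

Existence of an evolutionarily stable strategy in a two-player game is $\Sigma_2^p$-complete [10, 8]. The notions are related: by (1), $(y,y)$ is an equilibrium exactly when $y$ is neutrally stable in $M$ with invasion barrier $\kappa/(1+\kappa)$. Here the barrier is prescribed, whereas in those papers it may be arbitrarily small. Classes that mix real and Boolean quantifiers appear in the multi-player version of that problem [4].

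For ordinary Nash equilibria, algebraic universality [9] and $\exists\mathbb R$-complete decision problems [17] arise with three players. Existence is known to be hard for other nonlinear preferences, including attitudes to risk [11]. For games of imperfect recall, Tewolde et al. [19] obtain both $\exists\mathbb R$-hardness and $\Sigma_2^p$-hardness. There the players can be given arbitrary polynomial utilities. In our setting a single matrix determines both terms of both utilities, and Theorem 1 shows that this restriction matters.

Lemma 5 is the standard argument placing quadratic programming in NP [20]. The certificates in Section 11 follow the idea of locating a real point in an exponentially large hyperplane arrangement with an NP oracle, as in Fournier and Koiran [13].

## 8 Proof of Theorem 1

(a) If $y$ is a best response to itself, it is supported on the largest coordinates of $g(y,y)=My$. Hence $y\in C_I$ for $I=\operatorname{supp}y$. The converse is immediate.

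For $y\in P_I$ and any fixed $i\in I$,
$$u(y,y)=\frac{y^TMy}{1+\kappa}=\frac{(My)_i}{1+\kappa}=:\ell_I(y), \tag{2}$$
which is linear in $y$. The function $V$ is continuous, and it is convex as a maximum of affine functions. So $C_I$ is compact and convex.

(b) Let $(x,y)$ be an equilibrium, and put $d=x-y$ and $D=d^TAd$. Neither agent gains by copying the other, so both brackets in
$$[u(x,y)-u(y,y)]+[u(y,x)-u(x,x)]=-(1-\kappa)D \tag{3}$$
are nonnegative. Thus $D\le0$.

Neither agent gains by moving slightly toward the other, so $d^Tg(x,y)\ge0\ge d^Tg(y,x)$. Therefore
$$0\le d^T\big(g(x,y)-g(y,x)\big)=(3\kappa-1)D .$$
It follows that $D=0$ and that both brackets in (3) vanish. Hence $x$ and $y$ are best responses to themselves.

By (1), the first bracket equals $d^TMy+\kappa D$, so $x^TMy=y^TMy$. Thus $x$, like $y$, is supported on the largest coordinates of $My$. The same argument applies to $Mx$. So $x,y\in C_I$ for $I=\operatorname{supp}x\cup\operatorname{supp}y$.

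Conversely, let $x,y\in C_I$. Then $d^TMx=d^TMy=0$, so $(1+\kappa)D=d^TMd=0$. Now (1) gives $u(x,y)=u(y,y)=V(y)$, and likewise $u(y,x)=V(x)$.

(c) If $P_I$ contains distinct points $x,y$, their difference $d$ sums to zero and $M_{II}d$ is a constant vector. Hence
$$\det\begin{pmatrix}M_{II}&\mathbf 1\\ \mathbf 1^T&0\end{pmatrix}=0 .$$
This determinant is a polynomial in $A$, and it is nonzero at the identity matrix. So it vanishes on a set of measure zero, and there are finitely many sets $I$. ∎

## 9 Deleting Unwanted Equilibria

Fix a rational $\kappa\in(0,1)$ and a game $A$ with action set $I$. A *test* is a function on $\Delta(I)$ of the form
$$T(y)=\max_{z\in\Delta(J)}\big(z^TBz+z^TCy\big),$$
given by a finite set $J$ and rational matrices $B,C$. A strategy $y$ *passes* the test if $T(y)\le V(y)$.

Since $z$ and $y$ both sum to one, affine terms in $z$ or $y$ can be absorbed into $C$. In particular, tests are closed under positive scaling and under adding affine functions.

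**Lemma 1.** *Every convex rational polynomial of degree at most two is a test.*

*Proof.* If $Q$ is symmetric and positive semidefinite, then $y^TQy=\max_{z\in\Delta(I)}(2z^TQy-z^TQz)$. ∎

**Lemma 2.** *Let $\chi(a,b)$ be a 3-CNF formula. Suppose a rational affine function $f_l(y)$ is given for each literal $l$ on the variables $a$. One can construct in polynomial time a test $S$ such that, for every assignment $a$ and every $y$:*

*(i) if $\chi(a,\cdot)$ is satisfiable and $f_l(y)=0$ for all literals true under $a$, then $S(y)\ge1$;*

*(ii) if $\chi(a,\cdot)$ is unsatisfiable, and $f_l(y)$ is $0$ on true literals and $1$ on false ones, then $S(y)\le-1$.*

*Proof.* Let $\chi$ have $r$ clauses, and let $J$ be the set of occurrences of literals. For $z\in\Delta(J)$, let $\mu_t$ be the total weight in clause $t$. Put $f_l=0$ for literals on $b$, and define
$$T(y)=\max_{z\in\Delta(J)}\Big(-\sum_t\big(\mu_t-\tfrac1r\big)^2-\sum_{\{j,j'\}\text{ complementary}}z_jz_{j'}-\sum_jz_jf_j(y)\Big).$$

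In case (i), fix a satisfying $b$ and put weight $1/r$ on one true literal of each clause. This gives $T(y)\ge0$.

In case (ii), all three sums are nonnegative. If some $\mu_t<1/(2r)$, the first sum exceeds $1/(4r^2)$. Otherwise, pick an occurrence of weight at least $1/(6r)$ in each clause. By unsatisfiability, two picked literals are complementary or one is false under $a$. Either way $T(y)\le-1/(36r^2)$.

Take $S=72r^2T+1$. ∎

**Lemma 3.** *Given $A$ and a nonempty list of tests, one can construct in polynomial time a game $A'$ with action set $I\sqcup K_0\sqcup K_1\sqcup K_2$ (indices modulo 3). Its actions are partitioned into blocks: $I$ is a block, and each $K_i$ is a union of blocks. For an agent of degree $\kappa$:*

*(a) If $z',z''$ are supported in two different blocks and $d=z'-z''$, then $d^TA'd\ge2$. Every best response is supported in one block.*

*(b) Against $y\in\Delta(K_i)$, every one-block strategy outside $K_{i+1}$ has utility at least $1$ below the optimum.*

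*(c) Against $y\in\Delta(I)$, the best utility in block $I$ is $V(y)$, and the best utilities in the other blocks are the values of the tests at $y$.*

*Consequently, for two agents of degree $\kappa$, the equilibria of $A'$ are exactly the equilibria of $A$ in which both strategies pass every test.*

*Proof.* Let the tests be $(J_j,B_j,C_j)$. Each $K_i$ contains one copy of each $J_j$, and each copy is a block. Let $\beta\ge1$ bound the absolute entries of $A$, $B_j/\kappa$ and $C_j/(1-\kappa)$. Put $L=4\beta/(1-\kappa)$ and define $A'$ as follows.

| Own action in | Opponent's action in | Payoff |
|---|---|---|
| $I$ | $I$ | $A$ |
| a copy of $J_j$ | the same copy | $B_j/\kappa$ |
| a copy of $J_j$ | $I$ | $C_j/(1-\kappa)$ |
| $K_{i+1}$ | $K_i$ | $L$ |

All other payoffs are $-3L$.

For actions $p,q$ in different blocks, $A'_{pq}+A'_{qp}\le-2L$. Hence $d^TA'd\ge2L-2\beta\ge2$. Suppose $z$ gives positive mass to two blocks, and let $z',z''$ be its conditional distributions on them. Then $z\pm\eta d$ are strategies for small $\eta>0$, and by (1) one of them is better than $z$. This proves (a).

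Against $y\in\Delta(K_i)$, a one-block strategy in $K_{i+1}$ has utility at least $(1-\kappa)L-\beta=3\beta$. Any other one-block strategy has utility at most $\beta$. This proves (b). Part (c) is read off the table.

Finally, let $(x,y)$ be an equilibrium of $A'$. If $y\in\Delta(K_i)$, then (a) and (b) give $x\in\Delta(K_{i+1})$ and then $y\in\Delta(K_{i+2})$, a contradiction. The same applies to $x$. So both strategies lie in $\Delta(I)$, and the last assertion follows from (a) and (c). ∎

## 10 Proof of Theorem 2

We prove a stronger statement, which is also needed for Theorem 3.

**Lemma 4.** *Let $X\subseteq\Delta_n$ be a quadratic set, let $a(\xi)=(a_1(\xi),\dots,a_k(\xi))$ be rational linear forms with values in $\{0,1\}$ on $X$, and let $\chi(a,b)$ be a 3-CNF formula. Then Theorem 2 holds with $X$ replaced by*
$$X^\chi=\{\xi\in X:\chi(a(\xi),\cdot)\text{ is unsatisfiable}\}.$$

Theorem 2 is the case in which $k=0$ and $\chi$ is unsatisfiable.

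*Proof.* Using $\sum_i\xi_i=1$, we may assume that $X$ is defined by homogeneous quadratic forms $p_j$.

**Step 1: common degree $1/3$.** Let $A$ be minus the identity matrix on $2n$ actions. Then
$$u(z,y)=\tfrac13\big(\|y\|^2-\|z+y\|^2\big).$$
The coordinates of $z+y$ sum to $2$, so $\|z+y\|^2\ge2/n$. Hence
$$V(y)\le V_0(y):=\tfrac13\big(\|y\|^2-\tfrac2n\big).$$
Equality holds exactly when $\frac1n\mathbf 1-y\ge0$, and this vector is then the unique best response.

Impose the test $V_0$, which forces $V(y)=V_0(y)$. For any rational quadratic $p$, the polynomial $V_0+\epsilon p$ is convex for some rational $\epsilon>0$ of polynomial size. By Lemma 1 it is a test, and imposing it adds exactly the constraint $p(y)\le0$.

Write $y=(y',y'')\in\mathbb R^n\times\mathbb R^n$, $h=n(y'-y'')$ and $\bar h=\sum_ih_i$. In the way just described, impose
$$y'_i+y''_i=\tfrac1n,\qquad \bar h^2=1,\qquad h_i\bar h\ge0,\qquad p_j(h)\le0$$
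for all $i,j$. Put $s(h)=\frac1{2n}(\mathbf 1+h,\mathbf 1-h)$. The strategies passing these tests are exactly $s(\xi)$ and $s(-\xi)$ for $\xi\in X$. Each of these two is the unique best response to the other.

Next apply Lemma 2 with $f_{a_i}=1-a_i(h)$ and $f_{\neg a_i}=a_i(h)$. Let $H\ge0$ be a rational upper bound on $S$, obtained from its coefficients. Add the test
$$S(y)-(H+1)(1-\bar h).$$
Since $-1\le V\le0$, the strategy $s(-\xi)$ always passes it, while $s(\xi)$ passes it exactly when $\xi\in X^\chi$.

By Lemma 3, the equilibria of the resulting game are the profiles $(s(-\xi),s(\xi))$ with $\xi\in X^\chi$, together with their mirror images. The sign of $\bar h$ separates the two families.

**Step 2: an auxiliary asymmetric game.** Add the constraint $\bar h\ge0$ to those of Step 1. The passing strategies are now the $s(\xi)$ with $\xi\in X^\chi$. Let $A'$ be the game given by Lemma 3.

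Agent 1 keeps its degree-$1/3$ utility in $A'$, which we write as $z^TBz+z^TCy$. Agent 2 gets a bilinear utility $z^TEx$. The matrix $E$ pays $1$ for playing in $I$ against $I$, or in $K_{i+1}$ against $K_i$, and pays $0$ otherwise.

In an equilibrium $(x,y)$ of this game, $x$ lies in one block by Lemma 3(a). If $x\in\Delta(K_i)$, then $y\in\Delta(K_{i+1})$, contradicting Lemma 3(b). So $x\in\Delta(I)$, and agent 2's best responses are all of $\Delta(I)$. By Lemma 3(c), the equilibria are exactly the profiles $(s(-\xi),s(\xi))$ with $\xi\in X^\chi$.

It remains to simulate this game with the given degrees. Take two copies $R_1,R_2$ of its action set, and let
$$G=\begin{pmatrix}B/\kappa_1&C/(1-\kappa_1)\\ E/(1-\kappa_2)&0\end{pmatrix}.$$
If the agent of degree $\kappa_i$ is confined to $R_i$, the two agents play precisely the auxiliary game.

Let $\beta\ge1$ bound the absolute entries of $G$. The contribution of $G$ to a utility is at most $\beta$ in absolute value, and its contribution to a gradient coordinate is at most $2\beta$. So moving mass from one action to another changes the contribution of $G$ at rate at most $4\beta$. We now add payoffs that enforce the confinement.

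**Step 3: unequal degrees.** Let $\bar\kappa=(\kappa_1+\kappa_2)/2$ and $L=10\beta/(\kappa_1-\kappa_2)$. Add a Prisoners' Dilemma to $G$: playing in $R_1$ costs the player $\bar\kappa L$ and gives the opponent $L$.

For an agent of degree $\kappa$ with mass $t$ on $R_1$, this adds $L(\kappa-\bar\kappa)t$ to its utility, plus a term it does not control. The slope is $5\beta$ for agent 1 and $-5\beta$ for agent 2. So every best response of agent $i$ lies in $\Delta(R_i)$, and the equilibria are those of the auxiliary game.

**Step 4: common degree $\kappa<1/3$.** Let $L=24\beta/(1-3\kappa)$. Subtract $L$ from the entries of $G$ whose two actions lie in the same copy. Let $\sigma$ be the mass on $R_1$ minus the mass on $R_2$ in an agent's strategy, and let $\tau$ be the same quantity for its opponent. The added utility is
$$-\tfrac L2\big(1+(1-\kappa)\sigma\tau+\kappa\sigma^2\big). \tag{4}$$

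Suppose that $\tau\ge|\sigma|$ and $\sigma>-1$. Moving mass from $R_1$ to $R_2$ then raises the total utility at rate at least
$$L\big((1-\kappa)\tau+2\kappa\sigma\big)-4\beta\ \ge\ 24\beta\tau-4\beta,$$
which is positive if $\tau>1/6$. The case of negative $\tau$ is symmetric.

This has two consequences. First, all best responses to a strategy inside one copy lie inside the other. Second, consider in an equilibrium an agent with $|\sigma|\le|\tau|$. Either $\sigma=-\tau=\pm1$, or $|\sigma|,|\tau|\le1/6$.

The equilibria of the first kind are exactly those of the auxiliary game and their mirror images. By (4), both utilities there are at least $-\kappa L-\beta>-3L/8$. In an equilibrium of the second kind, both utilities are at most $-\frac{35}{72}L+\beta\le-4L/9$. Lemma 3 with the constant test $-2L/5$ therefore keeps exactly the first kind. ∎

## 11 Proof of Theorem 3

### 11.1 Hardness

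We use two standard facts.

- **The real Cook–Levin theorem** [5, 7]. For a language in $\exists\mathbb R$ and an input length $N$, one can compute in time polynomial in $N$ a system of integer quadratic equations in variables $(v,\zeta)$. A string $v\in\{0,1\}^N$ is in the language exactly when the system has a real solution $\zeta$.
- **The ball theorem** [2]. A solvable system of integer quadratic equations of bit size $s$ has a solution whose coordinates are at most $2^{2^{\mathrm{poly}(s)}}$ in absolute value.

Let $\mathcal L,\mathcal L_1,\mathcal L_2$ be as in Definition 3, and fix $w$. We obtain a quadratic system in $(a,\zeta)$ that is solvable for a Boolean $a$ exactly when $(w,a)\in\mathcal L_1$. If it is solvable, it has a solution with $\|\zeta\|_\infty\le2^{2^t}$, where $t$ is polynomial in $|w|$ and independent of $a$.

Introduce variables $\delta_0=1/2$ and $\delta_{j+1}=\delta_j^2$, so that $\delta:=\delta_t=2^{-2^t}$. Multiply each original equation by $\delta^2$. It becomes a quadratic equation in $\delta$, $a'=\delta a$ and $\zeta'=\delta\zeta$, and we use $\zeta'$ in place of $\zeta$. Add the equations $a_i^2=a_i$ and $a_i'=\delta a_i$, and restrict all variables to $[-1,1]$.

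Embedding this cube affinely in a simplex gives a quadratic set $X$ and linear forms $a(\xi)$ with
$$a(X)=\{a:(w,a)\in\mathcal L_1\}.$$
The ordinary Cook–Levin theorem gives a 3-CNF formula $\chi(a,b)$ that is unsatisfiable in $b$ exactly when $(w,a)\in\mathcal L_2$. Thus $w\in\mathcal L$ if and only if $X^\chi\ne\emptyset$. Lemma 4 completes the reduction.

### 11.2 Membership

Fix an agent of rational degree $\kappa$. Call a nonempty set $F$ of actions *regular* if $\kappa\,d^TAd<0$ for every nonzero $d$ that is supported on $F$ and sums to zero. Regularity can be checked in polynomial time, and singletons are regular.

For regular $F$, the function $u(\cdot,y)$ has a unique maximizer $z_F(y)$ on the affine hull of $\Delta(F)$. It is affine in $y$, so $q_F(y)=u(z_F(y),y)$ is quadratic. The coefficients of both can be computed in polynomial time by linear algebra.

**Lemma 5.** $V(y)=\max\{q_F(y):F\text{ regular},\ z_F(y)\ge0\}$.

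*Proof.* Each listed value is attained by a strategy. Conversely, take a best response $z$ with minimal support $F$. For every $d$ supported on $F$ and summing to zero, (1) gives $d^Tg(z,y)=0$ and $\kappa\,d^TAd\le0$. If equality held for some $d\ne0$, moving along $d$ would shrink the support without changing the utility. So $F$ is regular and $z=z_F(y)$. ∎

Replace each monomial $y_iy_j$ in $q_F$ by a new variable $Y_{ij}$, obtaining an affine function $\hat q_F(y,Y)$. Call a point $\omega=(y,Y,v)$ *safe* if, for every regular $F$, some coordinate of $z_F(y)$ is negative or $\hat q_F(y,Y)\le v$. By Lemma 5, $(y,yy^T,v)$ is safe exactly when $V(y)\le v$.

Call a list of rational points a *certificate* if, for every regular $F$, one of the following holds:

- some fixed coordinate of $z_F$ is nonpositive at all the points and negative at one of them;
- $\hat q_F\le v$ at all the points.

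Being a certificate is a coNP property. Every convex combination of a certificate with strictly positive weights is safe.

Conversely, let $\beta\ge1$ bound the absolute entries of $A$, and let $\omega$ be a safe point of the box $[-\beta,\beta]^{m^2+m+1}$. For each regular $F$, choose an inequality that witnesses safety at $\omega$. The weak forms of these inequalities cut out a polytope in the box, and this polytope contains $\omega$. Each inequality has polynomial bit size, so every vertex does too.

By Carathéodory's theorem, $\omega$ is a convex combination, with strictly positive weights, of at most $m^2+m+2$ vertices. A chosen inequality that is strict at $\omega$ is strict at one of these vertices. So they form a certificate of polynomial size.

Write $u_1,u_2$ for the two agents' utilities. We have shown that an equilibrium exists if and only if there are two lists of polynomial size such that:

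1. each list is a certificate for the corresponding agent;
2. there are $x,y\in\Delta_m$ for which $(y,yy^T,u_1(x,y))$ and $(x,xx^T,u_2(y,x))$ are strictly positive convex combinations of the first and second lists, respectively.

The first condition is in coNP and the second is in $\exists\mathbb R$. ∎

## 12 Proof of Theorem 4

For membership, guess a sufficiently fine rational rounding of an equilibrium. By Lemma 5, checking that it is an $m^{-c}$-equilibrium is in coNP.

For hardness, we use the $\Sigma_2^p$-complete problem of deciding, for a 3-CNF formula $\chi(a,b)$, whether some $a\in\{0,1\}^k$ makes $\chi(a,\cdot)$ unsatisfiable [18].

Let $I$ consist of the $2k$ literals on $a$. Let $A$ pay $-1$ for equal literals, $-2$ for complementary literals, and $0$ otherwise. Apply Lemma 2 with $f_l(y)=k\,y_{\neg l}$, and then Lemma 3 with the single test $3S$. The resulting game $A'$ has $m$ actions, and its entries are polynomially bounded in $m$.

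**Yes-instances.** Suppose $\chi(a,\cdot)$ is unsatisfiable, and let $y$ be uniform on the literals true under $a$. Every coordinate of $Ay$ is at most $-1/k$. Also, for $z\in\Delta(I)$,
$$z^TAz\le-\sum_i(z_{a_i}+z_{\neg a_i})^2\le-1/k .$$
Hence $V(y)=-1/k=u(y,y)$. Since $3S(y)\le-3$, the strategy $y$ passes the test. So $(y,y)$ is an equilibrium of $A'$.

**No-instances.** Suppose $\chi(a,\cdot)$ is satisfiable for every $a$. Call a strategy *clean* if it is supported in one block and uses no two complementary literals of $I$.

No pair $(x,y)$ of clean strategies is a $\frac12$-equilibrium. If one of them lies in some $K_i$, applying Lemma 3(b) twice gives a contradiction. If both lie in $\Delta(I)$, then $y$ is supported on the true literals of some assignment. Lemma 2(i) then gives a deviation of utility at least $3$, whereas $u(x,y)\le0$.

Now let $z$ be within $\varepsilon$ of optimal against some strategy, and put $\eta=\sqrt{\varepsilon/\kappa}$. Suppose $z$ gives mass at least $\eta$ to each of two blocks, or to each of two complementary literals of $I$. Then there is a $d$ with $d^TA'd\ge2$ such that $z\pm\eta d$ are both strategies. By (1), one of them gains at least $2\kappa\eta^2=2\varepsilon$, which is impossible.

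Hence, when $m\eta<1$, the strategy $z$ is within $\ell_1$-distance $2m\eta$ of a clean strategy. Utilities are Lipschitz with a constant polynomial in $m$. So for a suitable inverse-polynomial $\varepsilon$, any $\varepsilon$-equilibrium would yield a clean $\frac12$-equilibrium, and none exists. Dividing $A'$ by its largest absolute entry completes the proof. ∎

## 13 Proof of Theorem 5

The $\Sigma_2^p$-hardness follows from Theorem 4.

For CQF-hardness, start from $A=0$ and use the given convex polynomials as tests. Every profile is an equilibrium of $A$, and $V=0$. By Lemmas 1 and 3, the symmetric equilibria of the resulting game correspond exactly to the feasible points.

For the upper bound, let $F$ be regular and put $V_F(y)=\max_{z\in\Delta(F)}u(z,y)$. Lemma 5 gives $V=\max_FV_F$. By (2),
$$C_I=\bigcap_{F\text{ regular}}\{y\in P_I:V_F(y)\le\ell_I(y)\}.$$
These are finitely many convex sets in an affine space of dimension $m-1$. By Helly's theorem and Theorem 1(a), a symmetric equilibrium exists if and only if
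$$\exists I\ \ \forall\text{ regular }F_1,\dots,F_m\ \ \exists y\in P_I:\quad V_{F_j}(y)\le\ell_I(y)\text{ for all }j. \tag{5}$$

We show that the innermost statement is an instance of CQF. For $\lambda\in\mathbb R^F$, let $Q_F(y,\lambda)$ be the maximum of $u(z,y)+\lambda^Tz$ over the affine hull of $\Delta(F)$. By regularity, this is a quadratic polynomial that can be computed in polynomial time. It is convex, being a maximum of affine functions of $(y,\lambda)$.

With $\beta\ge1$ bounding the absolute entries of $A$, we claim that
$$V_F(y)=\min_{\lambda\in[0,4\beta]^F}Q_F(y,\lambda).$$
Clearly $Q_F(y,\lambda)\ge V_F(y)$ whenever $\lambda\ge0$. For equality, let $z$ attain $V_F(y)$, write $g=g(z,y)$, and put $\lambda_i=\max_{j\in F}g_j-g_i\in[0,4\beta]$. Then $\lambda^Tz=0$ and $g+\lambda$ is constant on $F$. By concavity, $z$ attains $Q_F(y,\lambda)$, which proves the claim.

So the innermost statement of (5) asks for $y\in P_I$ and bounded vectors $\lambda^1,\dots,\lambda^m$ satisfying the convex quadratic inequalities $Q_{F_j}(y,\lambda^j)\le\ell_I(y)$. After an affine embedding into a simplex, this is an instance of CQF. Hence (5) is in $(\Sigma_2^p)^{\mathrm{CQF}}$.

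Finally, if $\kappa>1/3$, Theorem 1(b) shows that a game has an equilibrium exactly when it has a symmetric one. ∎

## References

[1] I. Alger and J. W. Weibull. Homo moralis: preference evolution under incomplete information and assortative matching. *Econometrica* 81, 2013.

[2] S. Basu and M.-F. Roy. Bounding the radii of balls meeting every connected component of semi-algebraic sets. *Journal of Symbolic Computation* 45, 2010.

[3] R. Bharadwaj, S. Gujar and Y. Narahari. Kant-Q: a Q-learning algorithm for Kantian equilibrium in symmetric Markov games. arXiv:2611.34536, 2026.

[4] M. Blanc and K. A. Hansen. Computational complexity of multi-player evolutionarily stable strategies. *CSR*, 2021.

[5] L. Blum, M. Shub and S. Smale. On a theory of computation and complexity over the real numbers. *Bulletin of the AMS* 21, 1989.

[6] I. Bomze, W. Schachinger and J. Weibull. Does moral play equilibrate? *Economic Theory* 71, 2021.

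[7] P. Bürgisser and F. Cucker. Counting complexity classes for numeric computations II: algebraic and semialgebraic sets. *Journal of Complexity* 22, 2006.

[8] V. Conitzer. The exact computational complexity of evolutionarily stable strategies. *Mathematics of Operations Research* 44, 2019.

[9] R. S. Datta. Universality of Nash equilibria. *Mathematics of Operations Research* 28, 2003.

[10] K. Etessami and A. Lochbihler. The computational complexity of evolutionarily stable strategies. *International Journal of Game Theory* 37, 2008.

[11] A. Fiat and C. Papadimitriou. When the players are not expectation maximizers. *SAGT*, 2010.

[12] M. Fosgerau and J. Weibull. Moral consumers and the environment. arXiv:2611.09515, 2026.

[13] H. Fournier and P. Koiran. Lower bounds are not easier over the reals: inside PH. *ICALP*, 2000.

[14] G. Istrate. Game-theoretic models of moral and other-regarding agents. arXiv:2012.09759, 2020.

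[15] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics* 17, 1965.

[16] J. E. Roemer. *How We Cooperate: A Theory of Kantian Optimization.* Yale University Press, 2019.

[17] M. Schaefer and D. Štefankovič. Fixed points, Nash equilibria, and the existential theory of the reals. *Theory of Computing Systems* 60, 2017.

[18] L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science* 3, 1976.

[19] E. Tewolde, B. H. Zhang, C. Oesterheld, M. Zampetakis, T. Sandholm, P. Goldberg and V. Conitzer. Imperfect-recall games: equilibrium concepts and their complexity. *IJCAI*, 2024.

[20] S. A. Vavasis. Quadratic programming is in NP. *Information Processing Letters* 36, 1990.
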